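\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Mutual Coherence for Low-Rank Matrix Recovery:\\ A Sharp Guarantee and Its Measurement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $p\times n$ matrix, $p\le n$, from $m$ noisy linear measurements, and ask whether the mutual coherence theory of sparse recovery has a low-rank counterpart. The assumption of unit columns becomes the requirement that the measurement map preserve exactly the norm of every rank-one matrix. Over the complex numbers this forces the map to be injective. Over the reals, we show that the condition
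\begin{align*}
\mu<\frac{1}{2k-1}
\end{align*}
is again sharp for the robust recovery of rank-$k$ matrices, and that undersampled maps can satisfy it. For $k$ up to a constant multiple of $p$, the largest number of measurements that such a map can save is $\Theta(pn\min\{1,p/k^{2}\})$. For $k$ up to a fixed power of $p$, a vanishing fraction of the $pn$ measurements suffices. For bounded $k$, the least $m$ has the same order as in Hurwitz's sums-of-squares problem, and for $n\ge2^{p}$ it is $\Theta(n\min\{p,k^{2}\})$. The two main constructions use a semidefinite partial coloring argument and tensor powers of a projector arising from an unextendible product basis.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{ompressed} sensing has two standard ways of guaranteeing that a sparse vector $x$ can be recovered from $b=Ax+z$. One uses the restricted isometry constants $\delta_{k}$ of $A$. The other standardizes the columns of $A$ to unit length and uses the mutual coherence $\mu$, the largest absolute inner product of two distinct columns \cite{DET}. Cai, Wang and Xu \cite{CWX} proved that $\mu<1/(2k-1)$ is the sharp condition for constrained $\ell_{1}$-norm minimization. Wang, Zhang, Wang and Wang \cite{WZWW} carried this condition over to regularized models, and to block-sparse signals when the blocks of $A$ are orthonormal. They listed coherence-based guarantees for matrix recovery as future work.

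In matrix recovery one observes
\begin{align}\label{model}
b=\A(X)+z,\qquad \|z\|_{2}\le\epsilon,
\end{align}
where $\A:\R^{p\times n}\to\R^{m}$ is linear, and the regularized model with parameter $\lambda>0$ reads
\begin{align}\label{nuc}
\min_{X\in\R^{p\times n}}\|X\|_{*}+\frac{1}{2\lambda}\|b-\A(X)\|_{2}^{2}.
\end{align}
The restricted isometry theory of this problem is well developed. Gaussian maps with $m=O(kn)$ recover all matrices of rank $k$ \cite{RFP,CP}, and sharp thresholds are known for the constrained model \cite{CZ14} and for \eqref{nuc} \cite{WZW,RYZ}. We have not found a corresponding theory of mutual coherence. (The coherence used in matrix completion \cite{CR} is a property of the unknown matrix.)

The definitions are easy to guess, since rank-one matrices take the place of $1$-sparse vectors. We call $\A$ \emph{standardized} if
\begin{align}\label{std}
\|\A(uv^{T})\|_{2}=\|u\|_{2}\|v\|_{2}\quad\text{for all }u\in\R^{p},\ v\in\R^{n},
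\end{align}
and we define its \emph{mutual coherence} as
\begin{align*}
\mu(\A)=\max\big\{|\langle\A(X),\A(Y)\rangle|:\ \rank X=\rank Y=1,\ \|X\|_{F}=\|Y\|_{F}=1,\ \langle X,Y\rangle=0\big\}.
\end{align*}
As for vectors, these definitions amount to $\delta_{1}=0$ and $\mu=\delta_{2}$.

There is, however, a difficulty that does not arise in \cite{WZWW}. Columns and blocks can be standardized one at a time. Condition \eqref{std}, in contrast, consists of more than $p^{2}n^{2}/4$ quadratic equations in the $mpn$ coefficients of $\A$, so it is overdetermined once $m\le pn/4$. This leads to the question of this paper:
\begin{quote}
\emph{Can a standardized map with small coherence take fewer than $pn$ measurements, and how many fewer?}
\end{quote}

Condition \eqref{std} alone is classical. It writes $(\sum u_{i}^{2})(\sum v_{j}^{2})$ as a sum of $m$ squares of real bilinear forms, which is Hurwitz's problem \cite{Shapiro}. The Hurwitz--Radon matrices give $m=O(n^{2}/\log n)$ for $p=n$, but these formulas have integer coefficients. An integer formula sends each matrix unit to a signed coordinate vector, so it has $\mu(\A)=1$ whenever $m<pn$. The shorter formulas of Hrube\v{s} \cite{Hrubes} have complex coefficients and are not identities between Euclidean norms. Wang and Xu \cite{WX} related matrix recovery to nonsingular bilinear maps, for which $\A(uv^{T})$ need only be nonzero. Random maps satisfy \eqref{std} only approximately. None of these results answers the question.

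Let $M(p,n,\mu)$ be the least $m$ for which there is a standardized map with $\mu(\A)\le\mu$. Our contributions are the following.
\begin{itemize}
\item We check that $\mu(\A)<1/(2k-1)$ guarantees robust recovery by \eqref{nuc} and cannot be weakened (Theorem \ref{thm:rec}). This part is a short adaptation of known arguments.
\item We determine the largest possible saving up to absolute constants: $pn-M(p,n,\mu)=\Theta(pn\min\{1,p\mu^{2}\})$ for $C/p\le\mu\le1$ (Theorem \ref{thm:save}).
\item We show that polynomially small coherence is compatible with a vanishing sampling ratio: $M(p,n,p^{-c})=O(pn/(\log p)^{1/3})$ (Theorem \ref{thm:small}).
\item We reduce the case of fixed $\mu$ to Hurwitz's problem, find the order of $M$ for very wide matrices, and show that complex matrices admit no such theory (Theorems \ref{thm:hur} and \ref{thm:cx}).
\end{itemize}

Section \ref{sec:pre} fixes notation and proves four lemmas. Section \ref{sec:main} contains the main results, Section \ref{sec:ext} gives two extensions, and Section \ref{sec:con} records what is left open.

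\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Notations}
We assume $2\le p\le n$ and write $N=pn$. The letters $c,C$ denote positive absolute constants, which we do not optimize. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and projectors are orthogonal.

We identify $uv^{T}$ with $u\otimes v\in\R^{N}$. For an $N\times N$ matrix $Y$, put
\begin{align*}
Y[u,u';v,v']=\langle u\otimes v,\,Y(u'\otimes v')\rangle,\qquad \|Y\|_{\otimes}=\max_{\text{unit }u,u',v,v'}|Y[u,u';v,v']|.
\end{align*}
The partial transpose is the linear map given by $(B\otimes B')^{\Gamma}=B\otimes B'^{T}$. It exchanges $v$ and $v'$ in the form above. It is self-adjoint for the trace inner product, and it preserves symmetry and $\|\cdot\|_{\otimes}$.

A symmetric $Y$ is \emph{even} if $Y^{\Gamma}=Y$ and \emph{odd} if $Y^{\Gamma}=-Y$. Equivalently, $Y$ is a sum of terms $B\otimes B'$ with both factors symmetric, or with both factors skew-symmetric, respectively. The form of an even matrix is symmetric in $(u,u')$ and in $(v,v')$. Maximizing over one pair at a time therefore gives
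\begin{align}\label{evennorm}
\|Y\|_{\otimes}=\max_{\text{unit }u,v}|Y[u,u;v,v]|\qquad(Y\text{ even}).
\end{align}
For $Y$ on $\R^{p}\otimes\R^{n}$ and $Y'$ on $\R^{p'}\otimes\R^{n'}$, we write $Y\boxtimes Y'$ for their Kronecker product, regarded as acting on $\R^{pp'}\otimes\R^{nn'}$. If $Y'$ is even and $Y$ is even or odd, then $Y\boxtimes Y'$ has the parity of $Y$.

For $1\le i\le L$, the Clifford matrices
\begin{align*}
\gamma_{i}=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{2}^{\otimes(L-i)}
\end{align*}
are pairwise anticommuting symmetric signed permutation matrices. Hence, for any signs $\chi_{i}$, the map
\begin{align}\label{cliff}
uv^{T}\longmapsto\sum_{i=1}^{L}\chi_{i}u_{i}\gamma_{i}v
\end{align}
is standardized on $\R^{L\times2^{L}}$ and takes $2^{L}$ measurements.

We use three published facts about Gaussian variables.
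\begin{itemize}
\item[(F1)] A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $s$ in a given direction with probability at most $e^{-s^{2}/(2\Lambda^{2})}$. For $\kappa\le N$, all singular values of an $N\times\kappa$ standard Gaussian matrix are within $\sqrt{\kappa}+s$ of $\sqrt{N}$ with probability at least $1-2e^{-s^{2}/2}$ \cite{DS}.
\item[(F2)] If $g\sim\mathcal{N}(0,S)$, then $|\|g\|^{2}-\tr S|\le2\sqrt{s\|S\|\tr S}+2s\|S\|$ with probability at least $1-2e^{-s}$ \cite{LM}.
\item[(F3)] Let $F$ be a $d_{1}\times d_{2}$ matrix with centered jointly Gaussian entries. Put $\sigma_{1}=\|\E FF^{T}\|^{1/2}$ and $\sigma_{2}=\|\E F^{T}F\|^{1/2}$, and let $\upsilon^{2}$ be the norm of the covariance matrix of the entries. Bandeira, Boedihardjo and van Handel \cite[Sec.~2.1]{BBvH} proved that
\begin{align*}
\E\|F\|\le\sigma_{1}+\sigma_{2}+C\sqrt{\upsilon(\sigma_{1}+\sigma_{2})}\,\big(\log(d_{1}+d_{2})\big)^{3/4}.
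\end{align*}
\end{itemize}

\subsection{Four key lemmas}
The first lemma turns our question into a search for an odd $T$ such that $\|T\|_{\otimes}$ is small and $I+T$ is positive semidefinite of low rank. Any such $I+T$ factors as $\A^{T}\A$ with $m=\rank(I+T)$.

\begin{lemma}\label{lem:struct}
(a) Let $T=\A^{T}\A-I$. The map $\A$ is standardized if and only if $T$ is odd, and then $\mu(\A)=\|T\|_{\otimes}$.

(b) For $p\ge p_{0}$ and $n\ge n_{0}$, we have $M(p,n,\mu)\le\lceil p/p_{0}\rceil\lceil n/n_{0}\rceil M(p_{0},n_{0},\mu)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:struct}]
(a) Condition \eqref{std} says that $T[u,u;v,v]=0$ for all $u,v$. By \eqref{evennorm}, this holds exactly when the even matrix $T+T^{\Gamma}$ is zero. For orthogonal $uv^{T}$ and $u'v'^{T}$, the inner product of their images is $T[u,u';v,v']$, so $\mu(\A)\le\|T\|_{\otimes}$. Conversely, the form of an odd matrix is alternating in $(u,u')$. Replacing $u'$ by its component orthogonal to $u$ leaves the value unchanged, so $\|T\|_{\otimes}\le\mu(\A)$.

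(b) Pad the matrix with zeros, cut it into $p_{0}\times n_{0}$ blocks, and apply the smaller map to each block. The blocks of $uv^{T}$ are $u_{\alpha}v_{\beta}^{T}$, where $u_{\alpha}$ and $v_{\beta}$ are the pieces of $u$ and $v$. Thus the new map is standardized. For unit vectors, its form $T[u,u';v,v']$ is bounded by $\mu\sum_{\alpha,\beta}\|u_{\alpha}\|\|u'_{\alpha}\|\|v_{\beta}\|\|v'_{\beta}\|\le\mu$.
\end{IEEEproof}

\begin{lemma}\label{lem:net}
Let $g$ be a random multilinear form in at most four vectors, whose dimensions sum to $D$. Suppose that $\Pr(|g|>s)\le2e^{-s^{2}/(2\sigma^{2})}$ for all $s>0$ at every fixed tuple of unit vectors. Then, with probability at least $0.99$, we have $|g|\le9\sigma\sqrt{D}$ at all such tuples.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:net}]
This is the usual net argument. There are $1/8$-nets of the spheres whose product has at most $17^{D}$ points. The maximum of $|g|$ is at most twice its maximum on this product. Take $s=4.5\sigma\sqrt{D}$ and use the union bound.
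\end{IEEEproof}

The next lemma provides even projectors whose ranges are far from all rank-one matrices. The base projector is due to Bennett et al.\ \cite{UPB}. The decay under tensor powers is an instance of the weak multiplicativity of Lancien and Winter \cite{LW}; see also \cite{BS}. We include a direct proof.

\begin{lemma}\label{lem:upb}
There is an absolute constant $\beta\in(0,1]$ such that, for every $t\ge1$, some even projector $\Pi_{t}$ of rank $4^{t}$ on $\R^{3^{t}}\otimes\R^{3^{t}}$ satisfies $\|\Pi_{t}(u\otimes v)\|\le2e^{-\beta t}$ for all unit $u,v$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:upb}]
The five vectors
\begin{align*}
e_{1}\otimes(e_{1}-e_{2}),\quad(e_{1}-e_{2})\otimes e_{3},\quad e_{3}\otimes(e_{2}-e_{3}),\quad(e_{2}-e_{3})\otimes e_{1},\quad(e_{1}+e_{2}+e_{3})^{\otimes2}
\end{align*}
are pairwise orthogonal. The projector $\Pi$ onto their orthogonal complement in $\R^{3}\otimes\R^{3}$ is therefore even and has rank $4$. Any three of the first factors are linearly independent, and so are any three of the second factors. A nonzero $u\otimes v$ is thus orthogonal to at most four of the five vectors. By compactness, there is $\tau>0$ with
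\begin{align}\label{gap}
\|\Pi(u\otimes v)\|^{2}\le(1-2\tau)\|u\|^{2}\|v\|^{2}.
\end{align}
Put $\Pi_{t}=\Pi^{\boxtimes t}$.

Let $w_{1},\dots,w_{9}$ be the vectors $e_{i}/\sqrt5$ and $(e_{i}\pm e_{j})/\sqrt5$, $i<j$. The matrices $w_{i}w_{i}^{T}$ sum to $I$ and span the symmetric $3\times3$ matrices. Writing $z_{\omega}=w_{i}\otimes w_{j}$ for $\omega=(i,j)$, we get $\sum_{\omega}z_{\omega}z_{\omega}^{T}=I$ and $\Pi=\sum_{\omega}f(\omega)z_{\omega}z_{\omega}^{T}$ for a fixed real function $f$. Each unit vector $x\in(\R^{3}\otimes\R^{3})^{\otimes t}$ then defines a probability distribution
\begin{align*}
\pi_{x}(\omega_{1},\dots,\omega_{t})=\langle x,z_{\omega_{1}}\otimes\dots\otimes z_{\omega_{t}}\rangle^{2}.
\end{align*}
Given $\omega_{1},\dots,\omega_{i-1}$, the conditional mean of $f(\omega_{i})$ is $\|(\Pi\boxtimes I)x'\|^{2}$, where $x'$ is the normalized contraction of $x$ with $z_{\omega_{1}}\otimes\dots\otimes z_{\omega_{i-1}}$.

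If $x$ lies in the range of $\Pi_{t}$, this mean is $1$. If $x=u\otimes v$ with $u,v\in\R^{3^{t}}$, then $x'$ is again a product of a row vector and a column vector. Cutting both into pieces in $\R^{3}$ and applying \eqref{gap} to each pair of pieces shows that the mean is at most $1-2\tau$.

Let $\Omega$ be the event $\sum_{i}f(\omega_{i})\ge(1-\tau)t$. By Azuma's inequality there is $\beta\in(0,1]$ such that $\pi_{u\otimes v}(\Omega)\le e^{-2\beta t}$, and $\pi_{x}(\Omega^{c})\le e^{-2\beta t}$ for every unit $x$ in the range of $\Pi_{t}$. The Cauchy--Schwarz inequality on $\Omega$ and on $\Omega^{c}$ gives
\begin{align*}
|\langle x,u\otimes v\rangle|\le\sum\sqrt{\pi_{x}\pi_{u\otimes v}}\le2e^{-\beta t}.
\end{align*}
Maximizing over $x$ proves the lemma.
\end{IEEEproof}

Adding many random images of $\Pi_{t}$ gives an even matrix that rank-one matrices can hardly distinguish from a multiple of the identity. Put
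\begin{align*}
a=3^{t},\qquad r=4^{t},\qquad d=81^{t},\qquad h=2e^{-\beta t},
\end{align*}
and write $\Pi_{t}=QQ^{T}$, where $Q$ has $r$ orthonormal columns.

\begin{lemma}\label{lem:rand}
Let $U_{j},V_{j}$, $1\le j\le K$, be $d\times a$ matrices with independent $\mathcal{N}(0,1/d)$ entries. Suppose that $R=Kr/d^{2}\le t$, and let
\begin{align}\label{defF}
F=\big[(U_{1}\otimes V_{1})Q,\ \dots,\ (U_{K}\otimes V_{K})Q\big].
\end{align}
Then $FF^{T}$ is even and has rank at most $Rd^{2}$. If $t$ exceeds an absolute constant, then with probability at least $1-t^{-2}$,
\begin{align*}
\|FF^{T}-RI\|_{\otimes}\le C\sqrt{t}\,h\qquad\text{and}\qquad\|F\|\le\sqrt{R}+2.
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rand}]
The matrix $F$ has $Kr$ columns, and every summand of $FF^{T}=\sum_{j}(U_{j}\otimes V_{j})\Pi_{t}(U_{j}\otimes V_{j})^{T}$ is even. This proves the first assertion.

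Define the positive semidefinite matrix $\Sigma$ by $y^{T}\Sigma y=\sum_{i\le a}\|\Pi_{t}(e_{i}\otimes y)\|^{2}$. Then $\tr\Sigma=r$ and $\|\Sigma\|\le a$. Put $B=d^{-1}\sum_{j}V_{j}\Sigma V_{j}^{T}$. For unit $v$, the number $v^{T}Bv$ is the squared norm of a Gaussian vector whose covariance has trace $R$ and norm at most $a/d^{2}\le h^{2}/d$. Apply (F2) with $s=10d$ on a $1/8$-net, and apply (F1) to the $K\le td^{2}$ matrices $V_{j}$. With probability at least $1-e^{-cd}$, we obtain
\begin{align}\label{goodV}
\|B-RI\|\le C\sqrt{t}\,h,\qquad\max_{j}\|V_{j}\|\le3/2.
\end{align}
Fix such $V_{j}$. Then $F$ is a centered Gaussian matrix.

For unit $u,v$, the vector $F^{T}(u\otimes v)$ has the independent Gaussian blocks $Q^{T}(U_{j}^{T}u\otimes V_{j}^{T}v)$. Its covariance has trace $v^{T}Bv\le2t$ and, by Lemma \ref{lem:upb}, norm at most $9h^{2}/(4d)$. So (F2) and \eqref{goodV} give
\begin{align*}
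\big|\|F^{T}(u\otimes v)\|^{2}-R\big|\le C\sqrt{t}\,h
\end{align*}
with probability at least $1-2e^{-10d}$. Take a union bound over the at most $17^{2d}$ pairs from a $1/8$-net. By \eqref{evennorm}, $\|FF^{T}-RI\|_{\otimes}$ is at most twice the maximum over these pairs. This proves the first estimate.

For the second, note that $\E FF^{T}=I\otimes B$, while $\E F^{T}F$ is block diagonal with blocks $Q^{T}(I\otimes V_{j}^{T}V_{j})Q$. In (F3) we therefore have $\sigma_{1}\le\sqrt{R}+o(1)$ as $t\to\infty$, and $\sigma_{2}\le3/2$. Since $\|(U\otimes V_{j})Q\|_{F}\le\frac32\sqrt{r}\|U\|_{F}$ for every $U$, we also have $\upsilon\le\frac32\sqrt{r/d}$. This is exponentially small in $t$, whereas the logarithms of the dimensions are $O(t)$. Hence $\E\|F\|\le\sqrt{R}+3/2+o(1)$. Finally, $\|F\|$ is a $\upsilon$-Lipschitz function of standard Gaussian variables, so (F1) completes the proof.
\end{IEEEproof}

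\section{Main Results}\label{sec:main}

We begin with the recovery guarantee. Let $X_{[k]}$ denote a best rank-$k$ approximation of $X$.

\begin{theorem}\label{thm:rec}
Let $\A$ be standardized, let $1\le k\le p$, and suppose that
\begin{align}\label{cond}
\mu(\A)<\frac{1}{2k-1}.
\end{align}
Put $\Delta=1-(2k-1)\mu(\A)$ and $\zeta=\epsilon+\sqrt{6k}\,\lambda$. For every $X$ observed through \eqref{model}, every minimizer $X^{\sharp}$ of \eqref{nuc} satisfies
\begin{align*}
\|\A(X^{\sharp}-X)\|\le\frac{\|X-X_{[k]}\|_{*}}{\sqrt{k}}+2\zeta,\qquad
\|X^{\sharp}-X\|_{F}\le\frac{8\|X-X_{[k]}\|_{*}+4\zeta^{2}/\lambda}{\Delta\sqrt{k}}.
\end{align*}
If $2k\le p$, some standardized map of coherence $1/(2k-1)$ takes the same value on two distinct matrices of rank $k$.
\end{theorem}

\begin{remark}
These estimates have the form of those in \cite[Theorem 1]{WZWW}. We follow that argument and apply it to singular values, a device due to Oymak et al.\ \cite{OMFH}. For the constrained model, see also the condition $\delta_{k}+\theta_{k,k}<1$ of \cite{CZ13}.
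\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rec}]
Write $\mu=\mu(\A)$ and $\sigma=\|X-X_{[k]}\|_{*}$. Let $H=X^{\sharp}-X=\sum_{i}h_{i}u_{i}v_{i}^{T}$ be a singular value decomposition with decreasing $h_{i}$. Put $s_{1}=\sum_{i\le k}h_{i}$, $s_{2}=\sum_{i>k}h_{i}$ and $\eta=\|\A(H)\|$. Mirsky's inequality \cite{Mirsky} gives
\begin{align*}
\|X+H\|_{*}\ge\sum_{i}|\sigma_{i}(X)-h_{i}|\ge\|X\|_{*}-2\sigma-s_{1}+s_{2}.
\end{align*}
Comparing the objective values at $X^{\sharp}$ and $X$, we get
\begin{align}\label{basic}
\eta^{2}-2\epsilon\eta\le2\lambda(s_{1}-s_{2}+2\sigma).
\end{align}

The vectors $a_{i}=\A(u_{i}v_{i}^{T})$ have unit length and satisfy $|\langle a_{i},a_{j}\rangle|\le\mu$ for $i\ne j$. Put $w=\sum_{i\le k}a_{i}$ and $\alpha=1-(k-1)\mu\in(1/2,1]$. Then $\|w\|^{2}\le3k/2$ and
\begin{align*}
\langle w,\A(H)\rangle\ge\alpha s_{1}-k\mu s_{2}=\alpha(s_{1}-s_{2})+\Delta s_{2}.
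\end{align*}
Hence $s_{1}-s_{2}+\Delta s_{2}\le\sqrt{6k}\,\eta$, and \eqref{basic} yields
\begin{align*}
(\eta-\zeta)^{2}+2\lambda\Delta s_{2}\le\zeta^{2}+4\lambda\sigma.
\end{align*}
It follows that $\eta\le2\zeta+2\lambda\sigma/\zeta\le2\zeta+\sigma/\sqrt{k}$ and $2s_{2}\le(4\sigma+\zeta^{2}/\lambda)/\Delta$. Moreover, $\|H\|_{F}^{2}\le\eta^{2}+\mu(s_{1}+s_{2})^{2}$ and $\mu\le1/k$, so
\begin{align*}
\|H\|_{F}\le(1+\sqrt6)\eta+2s_{2}/\sqrt{k}.
\end{align*}
The second estimate now follows from $\zeta\le\zeta^{2}/(\sqrt{6k}\lambda)$.

For sharpness, let $Y$ be the leading $2k\times2k$ submatrix of $X$, and consider the quadratic form
\begin{align*}
q(X)=\|X\|_{F}^{2}-\frac{(\tr Y)^{2}-\tr(Y^{2})}{2k-1}.
\end{align*}
Split $Y$ into its scalar, traceless symmetric and skew-symmetric parts $Y_{0},Y_{1},Y_{2}$. The numerator equals $(2k-1)\|Y_{0}\|_{F}^{2}-\|Y_{1}\|_{F}^{2}+\|Y_{2}\|_{F}^{2}$. So $q\ge0$, and $q(X)=\|\A(X)\|^{2}$ for some linear $\A$. The numerator vanishes on rank-one matrices, so $\A$ is standardized. With all vectors truncated to their first $2k$ entries, $T[u,u';v,v']=-\langle u\wedge u',v\wedge v'\rangle/(2k-1)$. Thus $\mu(\A)=1/(2k-1)$. Finally, $\A$ annihilates $\sum_{i\le2k}e_{i}e_{i}^{T}$, which is a difference of two matrices of rank $k$.
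\end{IEEEproof}

We now turn to the number of measurements. If $\mu(\A)<1/(p-1)$, the vectors $a_{i}$ in the last proof are linearly independent for every $H$. Then $\A$ is injective and nothing can be saved. The next theorem determines the possible saving once $\mu$ exceeds this value by a constant factor.

\begin{theorem}\label{thm:save}
For $0\le\mu\le1$,
\begin{align}\label{welch}
M(p,n,\mu)\ge\frac{pn}{1+(p-1)\mu^{2}}.
\end{align}
There are absolute constants $c,C>0$ such that, whenever $C/p\le\mu\le1$,
\begin{align}\label{saving}
c\,pn\min\{1,p\mu^{2}\}\le pn-M(p,n,\mu)\le pn\min\{1,p\mu^{2}\}.
\end{align}
\end{theorem}

\begin{remark}
Inequality \eqref{welch} is the Welch-type bound for block coherence \cite{LS,CTX}, with the rows of $X$ as blocks. It uses a single orthonormal basis of $\R^{p}$, whereas a standardized map must have orthonormal, incoherent blocks in every such basis. The new part is the left inequality in \eqref{saving}: this much stronger demand costs only a constant factor in the saving. We maximize a random linear functional and show that many constraints are tight at the optimum. This follows the partial coloring arguments of Rothvoss \cite{Rothvoss} and of Eldan and Singh \cite{ES}, with zero eigenvalues in place of integral coordinates.
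\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:save}]
The diagonal $n\times n$ blocks of $G=\A^{T}\A$ are identities, and the other blocks have norm at most $\mu$. Hence
\begin{align*}
N^{2}=(\tr G)^{2}\le m\|G\|_{F}^{2}\le mN\big(1+(p-1)\mu^{2}\big).
\end{align*}
This proves \eqref{welch} and the right inequality in \eqref{saving}.

For the left inequality, put $\theta=10^{-12}$ and let $\kappa$ be an integer with $n\le\kappa\le\theta N$. We construct an odd $T$ such that
\begin{align}\label{goal}
I+T\succeq0,\qquad\dim\ker(I+T)>\kappa/2,\qquad\|T\|_{\otimes}\le C_{1}\sqrt{\kappa/(Np)},
\end{align}
where $C_{1}$ is an absolute constant. This suffices. Indeed, take $\kappa=\lfloor N\min\{\theta,p\mu^{2}/C_{1}^{2}\}\rfloor$, which is at least $n$ if $p\mu\ge C=\max\{C_{1},1/\theta\}$, and apply Lemma \ref{lem:struct}.

\emph{Step 1: a subspace far from rank-one matrices.}
Let $\Phi$ be an $N\times\kappa$ standard Gaussian matrix. By Lemma \ref{lem:net} and (F1), with positive probability $\|\Phi^{T}(u\otimes v)\|\le16\sqrt{\kappa}$ for all unit $u,v$, and the least singular value of $\Phi$ is at least $\sqrt{N}/2$. Fix such a $\Phi$ and put $V=\Phi(\Phi^{T}\Phi)^{-1/2}$. Then $V^{T}V=I$ and
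\begin{align}\label{far}
\|V^{T}(u\otimes v)\|\le\xi:=32\sqrt{\kappa/N}\quad\text{for all unit }u,v.
\end{align}

\emph{Step 2: a convex set of perturbations.}
Let $\mathcal{W}=\{W\in\R^{N\times\kappa}:V^{T}W=0\}$. For $W\in\mathcal{W}$, define
\begin{align*}
Y(W)=VW^{T}+WV^{T},\qquad T(W)=Y(W)-Y(W)^{\Gamma}.
\end{align*}
Then $T(W)$ is odd, and the least eigenvalue of $Y(W)$ is $-\|W\|$. Consider the compact convex set
\begin{align*}
\mathcal{K}=\big\{W\in\mathcal{W}:\ \|W\|\le13,\ \ \|Y(W)^{\Gamma}\|\le26\xi,\ \ \|Y(W)\|_{\otimes}\le36\xi/\sqrt{p}\big\}.
\end{align*}
Let $\sqrt{N}Z$ be a standard Gaussian element of $\mathcal{W}$. We claim that, for each projector $P$ on $\R^{\kappa}$,
\begin{align}\label{inK}
\Pr(ZP\in\mathcal{K})\ge0.97.
\end{align}
Take unit vectors $x,y\in\R^{N}$ with singular value decompositions $x=\sum_{i}\alpha_{i}u_{i}\otimes v_{i}$ and $y=\sum_{j}\alpha'_{j}u'_{j}\otimes v'_{j}$. Then
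\begin{align*}
S:=(xy^{T})^{\Gamma}=\sum_{i,j}\alpha_{i}\alpha'_{j}\,(u_{i}\otimes v'_{j})(u'_{j}\otimes v_{i})^{T}.
\end{align*}
This is a singular value decomposition of $S$ in which all singular vectors are products. So \eqref{far} gives $\|SV\|_{F}\le\xi$ and $\|S^{T}V\|_{F}\le\xi$. Consequently
\begin{align*}
\langle x,Y(ZP)^{\Gamma}y\rangle=\langle ZP,(S+S^{T})V\rangle
\end{align*}
is a centered Gaussian variable with standard deviation at most $2\xi/\sqrt{N}$. Lemma \ref{lem:net} with $D=2N$ gives the second constraint in $\mathcal{K}$. Restricting $x$ and $y$ to products, so that $D\le4n$, gives the third. The first follows from the same lemma with $\sigma=N^{-1/2}$ and $D\le2N$. This proves \eqref{inK}.

\emph{Step 3: choice of the objective.}
For a projector $P$ of rank at least $\kappa/2$, put
\begin{align*}
\phi_{P}(Z)=\max\{\langle Z,W\rangle:\ W\in\mathcal{K},\ W=WP\}.
\end{align*}
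The variable $N\langle Z,ZP\rangle$ is chi-squared with $(N-\kappa)\rank P\ge N\kappa/4$ degrees of freedom. By Chebyshev's inequality, $\langle Z,ZP\rangle\ge\kappa/8$ with probability at least $0.9$. With \eqref{inK}, this shows that the median of $\phi_{P}(Z)$ is at least $\kappa/8$. The function $\phi_{P}$ is $13\sqrt{\kappa}$-Lipschitz in the Frobenius norm, so (F1) gives
\begin{align*}
\Pr\big(\phi_{P}(Z)<\kappa/16\big)\le\exp(-10^{-5}N\kappa).
\end{align*}
By the volume bound, the set of these projectors contains a $1/16000$-net $\mathcal{P}$ in the spectral norm with $|\mathcal{P}|\le e^{11\kappa^{2}}$. Since $N\ge\kappa/\theta$, a union bound lets us fix $Z_{0}$ such that
\begin{align}\label{Z0}
\|Z_{0}\|\le13\qquad\text{and}\qquad\phi_{P}(Z_{0})\ge\kappa/16\ \text{ for all }P\in\mathcal{P}.
\end{align}

\emph{Step 4: the optimum has a large kernel.}
Let $W_{*}$ maximize $\langle Z_{0},W\rangle$ over the compact set
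\begin{align*}
\{W\in300\mathcal{K}:\ I+T(W)\succeq0\},
\end{align*}
which contains $0$. On $300\mathcal{K}$ we have $\|Y(W)^{\Gamma}\|\le7800\xi\le1/4$. Hence $Y(W_{*})\succeq-\frac54I$, which means that $\|W_{*}\|\le5/4$. The optimal value is thus at most $13\cdot\frac54\kappa<17\kappa$.

Suppose that $\mathcal{L}=\ker(I+T(W_{*}))$ has dimension at most $\kappa/2$. Let $P_{0}$ project onto the orthogonal complement of $V^{T}\mathcal{L}$ in $\R^{\kappa}$, and choose $P\in\mathcal{P}$ with $\|P-P_{0}\|\le1/16000$. By \eqref{Z0}, there is $W_{1}\in300\mathcal{K}$ with $W_{1}=W_{1}P$ and $\langle Z_{0},W_{1}\rangle>18\kappa$. For unit $x\in\mathcal{L}$,
\begin{align*}
\|W_{1}V^{T}x\|=\|W_{1}(P-P_{0})V^{T}x\|\le3900/16000<1/4,
\end{align*}
and therefore $x^{T}(I+T(W_{1}))x\ge1-\frac12-\frac14>0$.

Thus $I+T(W_{1})$ is positive definite on the kernel of the positive semidefinite matrix $I+T(W_{*})$. It follows that $(1-s)W_{*}+sW_{1}$ is feasible for small $s>0$. Its objective value exceeds that of $W_{*}$, a contradiction. Hence $\dim\mathcal{L}>\kappa/2$. Since $\|T(W_{*})\|_{\otimes}\le2\cdot300\cdot36\,\xi/\sqrt{p}$, the matrix $T(W_{*})$ satisfies \eqref{goal}.
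\end{IEEEproof}

The maps just constructed save only a small fixed fraction of the measurements. The next theorem reaches the overdetermined regime $m\ll pn$.

\begin{theorem}\label{thm:small}
There are absolute constants $c,C>0$ such that, for all $2\le p\le n$,
\begin{align*}
M(p,n,p^{-c})\le\frac{C\,pn}{(\log p)^{1/3}}.
\end{align*}
\end{theorem}

Condition \eqref{cond} follows from $\mu(\A)\le1/(2k)$ and implies $\mu(\A)\le1/k$. Theorems \ref{thm:save} and \ref{thm:small} therefore give the following answer for square matrices.

\begin{corollary}\label{cor}
Let $m_{k}(n)$ be the least number of measurements of a standardized map on $\R^{n\times n}$ satisfying \eqref{cond}. For an absolute constant $c>0$,
\begin{align*}
n^{2}-m_{k}(n)&=\Theta\big(\min\{n^{2},n^{3}/k^{2}\}\big)&&\text{if }1\le k\le cn,\\
m_{k}(n)&=O\big(n^{2}/(\log n)^{1/3}\big)&&\text{if }1\le k\le n^{c}/2.
\end{align*}
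In particular, a constant fraction of the measurements can be saved for large $n$ if and only if $k=O(\sqrt{n})$.
\end{corollary}

\begin{remark}
Each Clifford map \eqref{cliff} compresses by a factor $L$ but has coherence $1$. Averaging the Gram matrices for $L$ orthogonal sign patterns removes the coherence, and the compression with it. We instead use matrix weights $E_{1},\dots,E_{L}$ that sum to $I$. Evenness of the weights keeps \eqref{std} exact. Most weights have low rank, which retains part of the compression. On rank-one matrices all of them act almost like $I/L$, which removes almost all of the coherence.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:small}]
Put $t=\lfloor\log p/\log162\rfloor$. We may assume that $t$ is large, since otherwise the identity map works after enlarging $C$. Let $\ell$ be the largest power of two with $\ell^{3}\le t$. Then $\ell>t^{1/3}/2$, and we may assume that $\ell\ge16$. Put $L=\ell^{3}$ and $L_{0}=L-8\ell^{2}$, and take $r,d,h$ as in Lemma \ref{lem:rand}.

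\emph{Step 1: the weights.}
Let $K=\lceil d^{2}/(r\ell)\rceil$, so that $R=Kr/d^{2}\in[1/\ell,2/\ell]$. Take independent matrices $F_{1},\dots,F_{L_{0}}$ of the form \eqref{defF}. Their concatenation also has this form, with parameter $R'=L_{0}R\in[\ell^{2}/2,2\ell^{2}]$. As $R'\le t$ and $L_{0}+1\le t$, we can fix an outcome for which all these $L_{0}+1$ matrices satisfy the conclusions of Lemma \ref{lem:rand}. Define
\begin{align*}
E_{y}=\frac{F_{y}F_{y}^{T}}{LR}\quad(y\le L_{0}),\qquad
E_{y}=\frac{1}{8\ell^{2}}\Big(I-\sum_{y'\le L_{0}}E_{y'}\Big)\quad(L_{0}<y\le L).
\end{align*}
These matrices are even and sum to $I$. They are positive semidefinite because
\begin{align*}
\Big\|\sum_{y\le L_{0}}E_{y}\Big\|\le\frac{(\sqrt{R'}+2)^{2}}{LR}\le\Big(1-\frac{8}{\ell}\Big)\Big(1+\frac{2\sqrt2}{\ell}\Big)^{2}\le1.
\end{align*}
Their ranks satisfy
\begin{align}\label{ranks}
\sum_{y}\rank E_{y}\le LRd^{2}+8\ell^{2}d^{2}\le10Ld^{2}/\ell.
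\end{align}
For $y>L_{0}$, we have $E_{y}-I/L=-(8\ell^{2})^{-1}\sum_{y'\le L_{0}}(E_{y'}-I/L)$. Therefore
\begin{align}\label{flat}
\sum_{y}\|E_{y}-I/L\|_{\otimes}\le2\sum_{y\le L_{0}}\|E_{y}-I/L\|_{\otimes}\le C\ell\sqrt{t}\,h.
\end{align}

\emph{Step 2: the map.}
Let $(\chi_{yi})$ be an $L\times L$ Hadamard matrix. Let $G_{y}=I+T_{y}$ be the Gram matrix of \eqref{cliff} with the signs in row $y$. Its $(i,j)$ block is $\chi_{yi}\chi_{yj}\gamma_{i}\gamma_{j}$. Thus $T_{y}$ is odd, $\rank G_{y}\le2^{L}$ and $\sum_{y}T_{y}=0$. On $\R^{Ld}\otimes\R^{2^{L}d}$, define
\begin{align*}
G=\sum_{y}G_{y}\boxtimes E_{y}=I+\sum_{y}T_{y}\boxtimes(E_{y}-I/L).
\end{align*}
The first expression is positive semidefinite, and the second shows that $G-I$ is odd. So $G$ is the Gram matrix of a standardized map $\A$ on $Ld\times2^{L}d$ matrices. By \eqref{ranks}, $\rank G$ is at most a fraction $10/\ell$ of the dimension $L2^{L}d^{2}$.

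To bound the coherence, cut unit vectors $u,u',v,v'$ into pieces in $\R^{d}$. For any matrix $E$ on $\R^{d}\otimes\R^{d}$,
\begin{align*}
|(T_{y}\boxtimes E)[u,u';v,v']|\le\|E\|_{\otimes}\sum_{i,\alpha,j,\alpha'}|(T_{y})_{i\alpha,j\alpha'}|\,\|u_{i}\|\|v_{\alpha}\|\|u'_{j}\|\|v'_{\alpha'}\|\le L\|E\|_{\otimes}.
\end{align*}
The last step holds because every row and column of $T_{y}$ has absolute sum $L-1$. Lemma \ref{lem:struct}(a) and \eqref{flat} now give
\begin{align*}
\mu(\A)\le CL\ell\sqrt{t}\,h\le2Ct^{2}e^{-\beta t}\le p^{-\beta/12}
\end{align*}
for large $p$. Finally, $Ld\le2^{L}d\le162^{t}\le p$. Lemma \ref{lem:struct}(b) extends $\A$ to $\R^{p\times n}$ with at most $40pn/\ell$ measurements, which proves the theorem.
\end{IEEEproof}

\section{Extensions}\label{sec:ext}

We add two complements. The first concerns the order of $M$ itself, and the second shows that the preceding constructions depend on working over the reals.

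\subsection{Bounded rank and wide matrices}
Let $S(p,n)=M(p,n,1)$. This is the least number of squares in a real Hurwitz formula.

\begin{theorem}\label{thm:hur}
For $0<\mu\le1$,
\begin{align*}
S(p,n)\le M(p,n,\mu)\le650\,\mu^{-2}S(p,n).
\end{align*}
If $n\ge2^{p}$, then
\begin{align*}
\tfrac12\,n\min\{p,\mu^{-2}\}\le M(p,n,\mu)\le1300\,n\min\{p,\mu^{-2}\}.
\end{align*}
\end{theorem}

\begin{remark}
For fixed $k$, finding the order of $m_{k}(n)$ is thus the same problem as finding the order of $S(n,n)$. For very wide matrices, \eqref{welch} is attained up to a constant at every sampling ratio, and \eqref{cond} costs $\Theta(n\min\{p,k^{2}\})$ measurements. The proof averages over random rotations, as in the approximate randomization of quantum states \cite{HLSW,Aubrun}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hur}]
The first inequality is immediate. Let $\A_{0}$ be standardized with $S(p,n)$ measurements and Gram matrix $I+T_{0}$. For independent Haar-distributed $O_{1},\dots,O_{J}\in O(n)$, put
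\begin{align*}
\A(X)=J^{-1/2}\big(\A_{0}(XO_{j}^{T})\big)_{j\le J}.
\end{align*}
This map is standardized, and its odd part satisfies
\begin{align*}
T[u,u';v,v']=\frac1J\sum_{j}T_{0}[u,u';O_{j}v,O_{j}v'].
\end{align*}
Fix unit vectors $u,u',v,v'$. The form is alternating in $(v,v')$, so we may replace $v'$ by its component orthogonal to $v$. Given $O_{j}v$, the vector $O_{j}v'$ is then uniform on a sphere of radius at most $1$ in a space of dimension $n-1$. The $j$th summand is a linear functional of this vector, of norm at most $\|T_{0}\|_{\otimes}\le1$. Its moment generating function is therefore dominated by that of $\mathcal{N}(0,1/(n-1))$. Lemma \ref{lem:net} applies with $\sigma^{2}=1/(J(n-1))$ and $D\le4n$, and gives $\mu(\A)\le9\sqrt{8/J}$ for some outcome. Take $J=\lceil648/\mu^{2}\rceil$.

If $n\ge2^{p}$, then \eqref{cliff} with $L=p$ and Lemma \ref{lem:struct}(b) give $S(p,n)\le2n$. Together with $M\le pn$, this proves the last upper bound. The lower bound follows from \eqref{welch}.
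\end{IEEEproof}

\subsection{Complex matrices}
The coherence theory of sparse vectors is the same over $\R$ and $\mathbb{C}$. For matrices the two cases differ completely.

\begin{theorem}\label{thm:cx}
Let $\A:\mathbb{C}^{p\times n}\to\R^{m}$ be real-linear and preserve the norm of every complex rank-one matrix. Then
\begin{align}\label{cx}
\|\A(X)\|^{2}+\|\A(\mathrm{i}X)\|^{2}=2\|X\|_{F}^{2}\quad\text{for all }X.
\end{align}
Consequently $m\ge pn$, which is half the real dimension of the domain. A complex-linear map with the same property is an isometry.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cx}]
The difference of the two sides of \eqref{cx} is a real quadratic form invariant under multiplication by $\mathrm{i}$. It is therefore a Hermitian form, with matrix $T$, say. Since it vanishes on rank-one matrices, $T$ is orthogonal to every $uu^{*}\otimes vv^{*}$. These matrices span $\mathbb{C}^{N\times N}$, so $T=0$. By \eqref{cx}, $\ker\A$ meets $\mathrm{i}\ker\A$ only in $0$, so its real dimension is at most $pn$. For a complex-linear map, the two terms on the left of \eqref{cx} are equal.
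\end{IEEEproof}

\section{Conclusion and Future Work}\label{sec:con}

The coherence condition $\mu<1/(2k-1)$ has an exact counterpart for low-rank matrices. For complex-linear measurements it admits no compression. For real matrices it admits a saving of order $pn\min\{1,p/k^{2}\}$, and no more, for $k$ up to a constant multiple of $p$. It also admits a vanishing sampling ratio for ranks up to a fixed power of $p$. By \eqref{welch}, the condition costs at least a constant times $n\min\{p,k^{2}\}$ measurements, against $O(kn)$ under restricted isometry, and this cost is attained for very wide matrices.

We have not determined the order of $m_{k}(n)$ itself when $k=o(\sqrt{n})$. The exponent in Theorem \ref{thm:small} is small, and we do not know whether $m_{k}(n)=o(n^{2})$ throughout that range. Our constructions are probabilistic, and we give no efficient way to compute $\mu(\A)$. Explicit constructions, and versions for symmetric matrices and for tensors, are natural next steps.

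\end{document}
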